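# Unbreakable Posterior Symmetries in Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-zero prior means can remove every fixed change of basis from the symmetries of a matrix factorization posterior. At low noise, however, the posterior sees only the factorizations of one matrix, and it may still be symmetric there. We ask which symmetries some prior, Gaussian or not, can break for all data at once, by a margin independent of the dimension. We prove that a group of symmetries can be broken exactly when it lies in no $p$-toral subgroup of the full symmetry group. In particular, sign changes of singular vectors can never be broken. Rotations of tied singular vectors can be broken exactly when at least three are tied. For sign changes of an $m\times n$ matrix of rank $r$, the optimal margin is of order $\min\{m,n\}^{-1/r^2}$. A vanishingly small perturbation of typical data nearly restores any unbreakable symmetry. Gaussian priors break nothing in this uniform sense, whatever their mean and covariance.

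**Keywords:** low-rank matrix factorization, Bayesian inference, posterior symmetry breaking, identifiability, Borsuk–Ulam theorems

## 1 Introduction

The *Bayesian matrix factorization* problem is to infer two thin factors from a noisy copy of their product. Formally, we observe
$$Y=AB^\top+\eta,\qquad A\in\mathbb R^{m\times r},\quad B\in\mathbb R^{n\times r},$$
where $\eta$ has independent centered Gaussian entries of precision $\tau$. Models of this kind are used in collaborative filtering (Salakhutdinov and Mnih, 2008) and factor analysis (Geweke and Zhou, 1996). The data cannot distinguish $(A,B)$ from $(AW,BW^{-\top})$, so the choice among these pairs is left to the prior. We study how much of that choice a prior is able to make.

### 1.1 Related Works

Nakajima and Sugiyama (2011) exhibit matrices $W$ that preserve the posterior under zero-mean Gaussian priors. De, Salehi and Gorodetsky (2020) prove that this list is complete, and characterize the prior means that reduce it to $W=I$. Their theorem concerns invariance of the density at *every* pair $(A,B)$. It leaves open whether the posterior is symmetric on the small set where its mass lies.

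Factor analysts often impose a triangular constraint instead (Geweke and Zhou, 1996), which introduces discontinuities (Chan et al., 2018). Dym et al. (2024) prove that continuous choices of orbit representatives fail to exist for several group actions, and use probability measures on orbits instead. A posterior is such a measure, so the lack of a continuous representative does not settle our question.

The closest mathematical work is in convex geometry. Burago et al. (2010) ask for which subgroups a continuous field of convex bodies over a large Grassmannian must contain a nearly symmetric body. They prove this for maximal tori and, following Makeev, for the central reflection. They also give counterexamples to full roundness in odd dimensions and in dimension four. Klartag and Novikov (2022) treat sign changes for sections of normed spaces.

Behind such results lies the Borsuk–Ulam property of $p$-toral groups and its failure for other groups (Bartsch et al., 1991; Bartsch, 1992; Dol'nikov and Karasev, 2011). We use both facts. The criterion for a *subgroup* is different, since some unbreakable groups are not themselves $p$-toral.

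### 1.2 Our Contributions

If the singular vectors of $Y$ are orthogonal to the prior means, then those means have no effect on the exact factorizations of $Y$. It is natural to ask whether a better prior has no such blind spot. We allow any probability measure that does not rule out the data, including hard constraints. We obtain three sets of results.

- Theorem 4 determines exactly which groups of symmetries can be broken for all data by a margin independent of $m$ and $n$.
- Theorem 6 finds the optimal margin for sign changes, up to constants. Theorem 7 shows that the data at which symmetry returns lie close to most matrices.
- Propositions 8–10 give explicit results for Gaussian priors, for posterior means of the factors, and for the Gibbs sampler.

To our knowledge, the question, the criterion for general subgroups and the matching rates are new.

Section 2 defines the margin and reduces it to a topological quantity. Section 3 states the main theorems, Section 4 works out three examples, and Section 5 concludes. Longer proofs are in the appendices.

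## 2 Notations and Bayesian Inference Setup

### 2.1 Notations

Throughout, $N=\min\{m,n\}>r$ and $\|\cdot\|$ is the Frobenius norm. The Stiefel manifold $\mathrm{St}(k)$ consists of the $k\times r$ matrices with orthonormal columns. It is $(k-r-1)$-connected. Subgroups are closed, equivariant maps are continuous, and $f\mu$ denotes the image of a measure $\mu$ under $f$.

For a prime $p$, a compact Lie group is *$p$-toral* if its identity component is a torus, possibly trivial, and its number of components is a power of $p$.

On any Euclidean space put $\kappa(x)=x/\sqrt{1+\|x\|^2}$. Comparing the normalizations of $(x,1)$ and $(y,1)$ gives
$$\|\kappa(x)-\kappa(y)\|\le \frac{2\|x-y\|}{\sqrt{1+\|x\|^2}}.\tag{1}$$
We compare probability measures by $d(\mu,\nu)=W_1(\kappa\mu,\kappa\nu)\le2$, where $W_1$ is the Wasserstein distance. The metric $d$ induces weak convergence, is preserved by linear isometries, and is equivalent to $W_1$ on any fixed ball. Using $\kappa$ avoids moment assumptions and stops a prior from enlarging distances without bound by inflating one factor.

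### 2.2 Prior and Likelihood Models

Fix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with $\sigma_1\ge\dots\ge\sigma_r>0$. A *frame* is a pair $\phi=(U,V)$ in $\mathcal F=\mathrm{St}(m)\times\mathrm{St}(n)$. The data range over
$$\mathcal Y=\{Y_\phi=U\Sigma V^\top:\phi\in\mathcal F\}.$$
A prior is any probability measure $\Pi$ on pairs $\theta=(A,B)$, and it may depend on $m$, $n$ and $\Sigma$. The posterior given $Y_\phi$ is
$$\Pi_{\tau,\phi}(d\theta)\propto \exp\Big(-\frac\tau2\|Y_\phi-AB^\top\|^2\Big)\,\Pi(d\theta).$$
By dominated convergence, it is continuous in $\phi$ in total variation.

We call $\Pi$ *admissible* if $\mathcal Y$ lies in the support of the prior law of $AB^\top$. For such a prior and $\delta>0$, compactness gives $q_\delta=\inf_{\phi}\Pi(\|AB^\top-Y_\phi\|<\delta/2)>0$. Therefore
$$\sup_\phi\ \Pi_{\tau,\phi}\big(\|AB^\top-Y_\phi\|\ge\delta\big)\le q_\delta^{-1}e^{-3\tau\delta^2/8}.\tag{2}$$

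### 2.3 The Posterior and its Symmetries

Let $G=\{g\in O(r):g\Sigma=\Sigma g\}$. This is a product of orthogonal groups, one for each distinct singular value. It contains the group $D$ of the $2^r$ diagonal sign matrices, and equals $D$ when there are no ties. The group $G$ acts freely on frames by $g\phi=(Ug^\top,Vg^\top)$, and $\mathcal Y=\mathcal F/G$. For $g\in G$ define
$$R_{\phi,g}(A,B)=\big(A+U(g-I)U^\top A,\ \ B+V(g-I)V^\top B\big).$$

**Proposition 1.** *The map $R_{\phi,g}$ is a linear isometry that preserves the likelihood of $Y_\phi$. It preserves $\Pi_{\tau,\phi}$ when the columns of $A$ and $B$ have independent, zero-mean, isotropic Gaussian priors.*

*Proof.* The matrices $O=I+U(g-I)U^\top$ and $O'=I+V(g-I)V^\top$ are orthogonal, and $OY_\phi O'^\top=Ug\Sigma g^\top V^\top=Y_\phi$. ∎

Let $\mathcal Z=\{(a,b)\in(\mathbb R^{r\times r})^2:ab^\top=\Sigma\}$, on which $G$ acts freely by $g(a,b)=(ga,gb)$. The exact factorizations of $Y_\phi$ are the image of $\mathcal Z$ under the isometry $\iota_\phi(a,b)=(Ua,Vb)$, and $R_{\phi,g}\iota_\phi=\iota_\phi g$.

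On this set, $R_{\phi,g}$ is the change of basis $(AW,BW^{-\top})$ with $W=a^{-1}ga$. In general $W$ varies with the point, and it equals $g$ at the singular value factorization $a=b=\Sigma^{1/2}$. For $g=-I$ it is the fixed symmetry $W=-I$ of De et al. (2020).

**Definition 2.** *For a subgroup $H\subseteq G$, the asymmetry of a posterior and the optimal margin are*
$$\alpha_H(\Pi,\tau,\phi)=\sup_{h\in H}d\big(\Pi_{\tau,\phi},R_{\phi,h}\Pi_{\tau,\phi}\big),$$
$$\Delta_H(m,n)=\sup_{\Pi\text{ admissible}}\ \limsup_{\tau\to\infty}\ \inf_{\phi\in\mathcal F}\ \alpha_H(\Pi,\tau,\phi).$$
*We call $H$ unbreakable if $\Delta_H(m,n)\to0$ as $N\to\infty$.*

A *field* is an equivariant map $\phi\mapsto\mu_\phi$ from $\mathcal F$ to the probability measures on $\mathcal Z$. For a measure $\nu$ on $\mathcal Z$, write $\beta_H(\nu)=\sup_{h\in H}d(\nu,h\nu)$. The next result, proved in Appendix A, identifies low-noise posteriors with fields.

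**Proposition 3.**

*(a) For every admissible prior there are fields $\mu^\tau$ with $\sup_\phi d(\Pi_{\tau,\phi},\iota_\phi\mu^\tau_\phi)\to0$ as $\tau\to\infty$.*

*(b) For every field $\mu$ and $\varepsilon>0$, some admissible prior with a Lebesgue density satisfies $\sup_\phi d(\Pi_{\tau,\phi},\iota_\phi\mu_\phi)\le\varepsilon$ for all large $\tau$.*

*Consequently,*
$$\Delta_H(m,n)=\sup_{\text{fields }\mu}\ \inf_{\phi}\ \beta_H(\mu_\phi).\tag{3}$$

## 3 Breaking the Symmetries with Arbitrary Priors

Our main result is the following dichotomy.

**Theorem 4 (Classification of unbreakable symmetries).** *Let $H$ be a subgroup of $G$. If $H$ is contained in a $p$-toral subgroup of $G$ for some prime $p$, then $H$ is unbreakable. Otherwise there is $c>0$ such that $\Delta_H(m,n)\ge c$ for all $m,n>r$.*

The proof is in Appendix B. The criterion is easy to apply.

**Corollary 5.**

*(a) Every abelian subgroup of $G$ is unbreakable. In particular, so is $D$.*

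*(b) The whole group $G$ is unbreakable if and only if no singular value occurs three or more times.*

*(c) If all singular values are equal, the group of permutation matrices is unbreakable if and only if $r\le3$.*

*Proof.* Products of copies of $O(1)$ and $O(2)$ are $2$-toral. An abelian subgroup splits each eigenspace of $\Sigma$ into orthogonal invariant lines and planes, so it lies in such a product inside $G$. This gives (a). Part (b) follows because $SO(k)$ is not abelian for $k\ge3$.

Permutation matrices fix the all-ones vector, so they lie in a copy of $O(1)\times O(r-1)$. This group is $2$-toral for $r\le3$. Conversely, a subgroup of a $p$-toral group has an abelian normal subgroup of $p$-power index. For $r\ge4$, the abelian normal subgroups of the symmetric group have index $r!$ or $6$, and neither is a prime power. ∎

When a group can be broken, part (a) shows that no single element of it witnesses this for all frames.

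An unbreakable symmetry can still be broken slightly in each finite dimension. For sign changes we can say by how much.

**Theorem 6 (Optimal margin).** *Suppose that $H$ lies in $D$ or in a torus of $G$, and contains a non-identity element of the center of $G$. There are $c,C>0$, depending only on $\Sigma$, such that*
$$c\,N^{-1/r^2}\le\Delta_H(m,n)\le C\,N^{-1/r^2}.$$
*This covers $H=D$ and $H=\{\pm I\}$ for every $\Sigma$, and every non-trivial $H$ when the singular values are distinct.*

The proof is in Appendix C. Definition 2 takes the worst case over the data, so one might hope that the worst data are far from typical. Appendix D shows that they are close.

**Theorem 7 (Symmetry returns near typical data).** *Let $H$ be unbreakable and $\varepsilon>0$. There is $C=C(\Sigma,H,\varepsilon)$ such that the following holds for $N\ge C$, every admissible $\Pi$, and all sufficiently large $\tau$. If $\phi$ is uniform on $\mathcal F$, then with probability at least $1-1/N$ some frame $\phi'$ satisfies*
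$$\frac{\|Y_{\phi'}-Y_\phi\|}{\|Y_\phi\|}\le C\sqrt{\frac{\log N}{N}}\qquad\text{and}\qquad\alpha_H(\Pi,\tau,\phi')\le\varepsilon .$$

No smoothness of the prior is assumed. The posterior at $Y_\phi$ itself may be asymmetric, but this asymmetry is unstable under small changes of the data.

## 4 Analytical Results

We now give three examples with explicit dimension requirements. A *slice of size $\ell$*, for $r<\ell\le N$, is a set of frames
$$\{(EU_0,E'U_0):U_0\in\mathrm{St}(\ell)\},$$
where $E\in\mathbb R^{m\times\ell}$ and $E'\in\mathbb R^{n\times\ell}$ have orthonormal columns. It is a $G$-invariant copy of $\mathrm{St}(\ell)$.

### 4.1 Example 1: Gaussian Priors

In high dimension, the priors that realize the second case of Theorem 4 cannot be Gaussian.

**Proposition 8.** *Let $\Pi$ be a non-degenerate Gaussian law on $(A,B)$, with arbitrary mean and covariance. If $N\ge16r^5$, there is a frame $\phi$ with $\alpha_G(\Pi,\tau,\phi)\to0$ as $\tau\to\infty$. For independent isotropic columns, as in De et al. (2020), $N\ge2r$ suffices.*

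*Proof.* Let $\pi$ be the prior density. Where $X=AB^\top$ is near $Y_\phi$, use the rank-$r$ matrix $X$ and $a=U^\top A$ as coordinates:
$$A=XV(U^\top XV)^{-1}a,\qquad B=X^\top Ua^{-\top}.$$
The map $(A,B)\mapsto(AW,BW^{-\top})$ scales Lebesgue measure by $|\det W|^{m-n}$. Hence that measure has the form $J(X)|\det a|^{m-n-r}\,dX\,da$. Also $\pi(A,B)\le C\exp(-c\|a\|^2-c\|a^{-1}\|^2)$ in this region. By (2) and dominated convergence, the posterior converges weakly to the image under $\iota_\phi$ of the law on $\mathcal Z$ proportional to
$$\pi(Ua,Vb)\,|\det a|^{m-n-r}\,da .$$
It therefore suffices to make $\pi\circ\iota_\phi$ invariant under $G$. For independent isotropic columns, take $U$ and $V$ orthogonal to the respective prior means.

In general we use an argument of Knill et al. (2000). Fix a slice of size $N$. In terms of the columns $z_1,\dots,z_{2r}$ of $(a,b)$,
$$-\log\pi(EU_0a,E'U_0b)=\sum_{k,l}z_k^\top U_0^\top C_{kl}U_0z_l+\sum_k c_k^\top U_0z_k+\text{const},\qquad C_{lk}=C_{kl}^\top .$$
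Put $s=4r^2$ and $M=(s+1)(r-1)+1$. Choose unit vectors $e_1,\dots,e_M\in\mathbb R^N$ in turn, with $e_j$ orthogonal to every $c_k$, and to every $e_i$ and $C_{kl}e_i$ with $i<j$. This is possible because $2r+(M-1)(s+1)<16r^5$.

By Tverberg's theorem, the $M$ points $(e_i^\top C_{kl}e_i)_{k,l}\in\mathbb R^s$ split into $r$ classes $I_1,\dots,I_r$ whose convex hulls share a point $(\gamma_{kl})$. Let $t_i$ be the convex weights, and let the $j$-th column of $U_0$ be $\sum_{i\in I_j}\sqrt{t_i}\,e_i$. Then $U_0\in\mathrm{St}(N)$, $U_0^\top c_k=0$ and $U_0^\top C_{kl}U_0=\gamma_{kl}I$. The quadratic becomes $\sum_{k,l}\gamma_{kl}z_k^\top z_l+\text{const}$, which is invariant. ∎

### 4.2 Example 2: Posterior Means of the Factors

One purpose of symmetry breaking is to make the posterior means $\bar A$ and $\bar B$ informative. The next result holds at every noise level.

**Proposition 9.** *Let $N\ge3r$. For every prior with a finite first moment and every $\tau>0$, some $Y\in\mathcal Y$ has $Y^\top\bar A=0$ and $Y\bar B=0$. For $N<3r$ this statement is false.*

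*Proof.* On a slice of size $3r$, the map $\phi\mapsto(U^\top\bar A,V^\top\bar B)$ is equivariant. It defines a section of $\gamma^{\oplus2r}$ over the flag manifold $\mathrm{St}(3r)/D$, where $\gamma$ is the tautological $r$-plane bundle.

Over the Grassmannian, projecting $2r$ fixed independent vectors gives a section of $\gamma^{\oplus2r}$ with exactly one zero, which is transverse. So the top Stiefel–Whitney class is non-zero. By the splitting principle it stays non-zero on the flag manifold, and our section must vanish somewhere.

Conversely, suppose without loss of generality that $N=m<3r$. Choose $M\in\mathbb R^{m\times2r}$ of rank greater than $m-r$, so that $U^\top M\ne0$ for every $U$. The set $\mathcal Z$ spans $\mathbb R^{r\times 2r}$, so it carries a $G$-invariant probability measure $\omega$ with compact, spanning support. This measure has mean zero because $-I\in G$.

For small $t>0$, the measures $\mu_\phi(dz)=(1+t\langle U^\top M,z\rangle)\,\omega(dz)$ form a field. Their means satisfy
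$$\langle\bar z,U^\top M\rangle=t\int\langle U^\top M,z\rangle^2\,\omega(dz)>0,$$
so $\|\bar z\|$ is bounded below on $\mathcal F$. The priors constructed for Proposition 3(b) have uniformly bounded support for this field. Thus $(U^\top\bar A,V^\top\bar B)$ never vanishes once $\varepsilon$ is small and $\tau$ is large. ∎

### 4.3 Example 3: The Gibbs Sampler

Consider the stationary Gibbs sampler that alternately draws $A$ given $B$ and $B$ given $A$. Let $s(A)=\operatorname{sign}\det(U^\top A)$, with $\operatorname{sign}0=1$.

**Proposition 10.** *For every admissible prior there is $C$ with the following property. For all large $\tau$, with $\xi=Ce^{-3\tau\sigma_r^2/32}$, there is a frame at which $|\mathbb E s|\le\xi$ and the autocorrelation of $s$ at every lag $t$ is at least $1-6t\xi$.*

*Proof.* Take $\xi$ from (2) with $\delta=\sigma_r/2$. If $\|AB^\top-Y_\phi\|<\sigma_r$, then $\det(U^\top A)\det(V^\top B)>0$. Let $\psi\in[0,1]$ be a continuous function of $\|AB^\top-Y_\phi\|$ that equals $1$ below $\sigma_r/2$ and $0$ above $\sigma_r$.

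The posterior expectation of $s\psi$ is continuous in $\phi$, and it changes sign when one pair of singular vectors is negated. Since $\mathcal F$ is connected, it vanishes at some frame. There $|\mathbb Es|\le\xi$.

The state after each half-step has the posterior law, so $s$ changes within $t$ sweeps with probability at most $2t\xi$. The autocorrelation is thus at least $1-4t\xi/(1-\xi^2)$, which gives the claim when $\xi\le1/2$. ∎

## 5 Conclusion

We have classified the symmetries of the low-noise, fully observed posterior that a prior can break uniformly over the data. For generic singular values there are none, and the best margin decays like $N^{-1/r^2}$. This is consistent with the theorem of De et al. (2020), and with good performance of their priors on a given data set. It shows that a uniform guarantee for signs requires a rule that depends on the data.

We do not know the decay rate for general unbreakable groups, because Lemma 11(a) below gives no explicit dimension. The case of $r$ growing with $N$ also remains open.

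## Appendix A. Proof of Proposition 3

**Step 1: from a prior to a field.** Fix a $G$-invariant probability measure $\omega$ on $\mathcal Z$. Draw $\theta$ from $\Pi_{\tau,\phi}$, and set $z=(a,b)=(U^\top A,V^\top B)$ and $S=ab^\top$. With probability
$$\psi(z)=\max\{0,\ 1-2\|S-\Sigma\|/\sigma_r\}$$
output $\rho(z)=(\Sigma b^{-\top},b)\in\mathcal Z$. Otherwise output a draw from $\omega$. Let $\mu^\tau_\phi$ be the law of the output. The function $\psi$ is invariant and continuous, and $\rho$ is equivariant on its support. Hence $\mu^\tau$ is a field.

Suppose $X=AB^\top$ satisfies $\|X-Y_\phi\|\le\delta\le\sigma_r/2$. Then $\|S-\Sigma\|\le\delta$, and $S^{-1}$ has operator norm at most $2/\sigma_r$. Direct computation gives
$$A-Ua=(I-UU^\top)(X-Y_\phi)VS^{-1}a,$$
$$B-Vb=(I-VV^\top)(X-Y_\phi)^\top US^{-\top}b,$$
$$\Sigma b^{-\top}-a=(\Sigma-S)S^{-1}a.$$
Thus $\|\theta-\iota_\phi\rho(z)\|\le4\delta\|\theta\|/\sigma_r$ and $1-\psi(z)\le2\delta/\sigma_r$. By (1) and (2),
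$$d(\Pi_{\tau,\phi},\iota_\phi\mu_\phi^\tau)\le 12\delta/\sigma_r+2q_\delta^{-1}e^{-3\tau\delta^2/8}.$$
Letting $\tau\to\infty$ and then $\delta\to0$ proves (a).

**Step 2: from a field to a prior.** By equivariance, $\iota_\phi\mu_\phi$ depends only on $Y=Y_\phi$. Call it $\nu_Y$. It is uniformly continuous in $Y$.

Draw $Y'$ uniformly from $\mathcal Y$, and then $(A',B')$ from $\nu_{Y'}$. Independently draw $L$ and $L'$ uniformly from the balls of radius $\delta<1/2$ around $I_m$ and $I_n$. Let $\Pi$ be the law of $(LA',L'B')$. This prior is admissible, and it has a density because $A'$ and $B'$ have rank $r$.

The likelihood depends only on $LY'L'^\top$. So the posterior given $Y$ is a mixture of images of the measures $\nu_{Y'}$ under $(L,L')$. By (1), each image is within $2\delta$ of $\nu_{Y'}$. By (2), the mixture concentrates on $\|Y'-Y\|\le\delta(1+3\|\Sigma\|)$ as $\tau\to\infty$, uniformly in $Y$. Taking $\delta$ small proves (b).

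**Step 3: the identity (3).** Since $R_{\phi,h}\iota_\phi=\iota_\phi h$ and these maps are isometries, every probability measure $\nu$ on $\mathcal Z$ satisfies
$$|\alpha_H(\Pi,\tau,\phi)-\beta_H(\nu)|\le2\,d(\Pi_{\tau,\phi},\iota_\phi\nu).$$
Together with (a) and (b), this gives (3). ∎

## Appendix B. Proof of Theorem 4

We use the following known results.

**Lemma 11.** *Let $P\subseteq G$ be $p$-toral, and let $\mathcal W$ be a finite-dimensional real representation of $P$.*

*(a) For all large $\ell$, every $P$-equivariant map $\mathrm{St}(\ell)\to\mathcal W$ takes a value fixed by $P$.*

*(b) If $P$ is $D$ or a torus, then $\ell\ge r+\dim\mathcal W$ suffices.*

Part (a) is Lemma 1 of Dol'nikov and Karasev (2011), which is stated for any sufficiently connected free $P$-space.

Part (b) is the standard Euler class argument. The Euler class of $\mathcal W/\mathcal W^P$ is a product of non-zero linear forms in the polynomial ring $H^*(BP)$, with coefficients in $\mathbb F_2$ or $\mathbb Q$ respectively. By connectivity, $H^*(BP)$ injects into $H^*(\mathrm{St}(\ell)/P)$ in degrees up to $\ell-r$. So every section of the associated bundle has a zero.

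**Lemma 12.** *Let $P\subseteq G$ be $p$-toral and $k\ge1$. There is $\ell=\ell(\Sigma,P,k)$ such that, for every field $\mu$, every slice of size $\ell$ contains a frame with $\beta_P(\mu_\phi)\le C_r/k$. If $P$ is $D$ or a torus, one can take $\ell\le C_rk^{r^2}$. Here $C_r$ depends only on $r$.*

*Proof.* Let $\mathcal P_k$ be the space of functions $q\circ\kappa$ on $\mathcal Z$, where $q$ is a polynomial of degree at most $k$. These functions are bounded and continuous, and the space is $G$-invariant.

Integration against $\mu_\phi$ defines an equivariant map from the slice to $\mathcal P_k^*$. By Lemma 11, at some frame the measures $\mu_\phi$ and $h\mu_\phi$ agree on $\mathcal P_k$ for all $h\in P$. By Jackson's theorem, every $1$-Lipschitz function on the unit ball of $\mathbb R^{2r^2}$ is uniformly within $O_r(1/k)$ of a polynomial of degree $k$. Kantorovich duality gives $\beta_P(\mu_\phi)\le C_r/k$.

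It remains to bound $\dim\mathcal P_k$. With $s=\sqrt{1+\|z\|^2}$, we can write $s^kq(\kappa(z))=q_1(z)+s\,q_2(z)$ for polynomials $q_1,q_2$ of degree at most $k$. On $\mathcal Z$ we have $b=\Sigma a^{-\top}$. So $(\det a)^kq_i(z)$ is a polynomial of degree at most $(r+1)k$ in the $r^2$ entries of $a$. Hence $\dim\mathcal P_k=O_r(k^{r^2})$. ∎

For the converse we use standard facts on compact Lie group actions (Bredon, 1972):

- Every closed subgroup is the stabilizer of a vector in some representation.
- Every orbit has an invariant tubular neighborhood.
- A free action on a compact metric space is a principal bundle.
- An equivariant map from a closed invariant set to an orbit extends to an invariant neighborhood.

The next lemma is essentially known (Bartsch, 1992). Its method, an equivariant self-map of degree zero, goes back to Floyd; see Burago et al. (2010) and Crabb (2022). We prove it in the form we need.

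**Lemma 13.** *Let $\Gamma$ be a compact Lie group that is not $p$-toral for any $p$. There is a representation sphere $\mathbb S$ without $\Gamma$-fixed points such that every compact metric free $\Gamma$-space maps equivariantly to $\mathbb S$.*

*Proof.* **Step 1: the sphere.** Let $T$ be a maximal torus with normalizer $\mathcal N$, so that $\chi(\Gamma/T)=|\mathcal N/T|$. For a prime $p$, let $P_p\subseteq\mathcal N$ be the preimage of a Sylow $p$-subgroup of $\mathcal N/T$. It is $p$-toral, hence proper in $\Gamma$, and $\chi(\Gamma/P_p)=[\mathcal N:P_p]$ is prime to $p$.

These Euler characteristics have greatest common divisor $1$. So there are proper subgroups $\Gamma_j$, with repetitions allowed, and signs $\epsilon_j$ such that
$$\sum_{j=1}^s\epsilon_j\,\chi(\Gamma/\Gamma_j)=1 .$$
For each $j$, take a representation containing a vector with stabilizer $\Gamma_j$, and remove its fixed subspace. Let $\mathbb S$ be the unit sphere in the direct sum of two copies of each. It has odd dimension, has no fixed point, and contains disjoint orbits $M_j\cong\Gamma/\Gamma_j$.

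**Step 2: a self-map of degree zero.** Choose small disjoint closed tubes around the $M_j$. Let $u$ be a smooth invariant function on $\mathbb S$ that equals $\epsilon_j\operatorname{dist}(\cdot,M_j)^2$ on the $j$-th tube. Let $\lambda$ be a continuous invariant function that equals $-1$ on each $M_j$ and $1$ outside the tubes. Put
$$f(x)=\frac{\lambda(x)x+\nabla u(x)}{\|\lambda(x)x+\nabla u(x)\|}.$$
The denominator does not vanish, because $\nabla u(x)\perp x$ and $\lambda=\pm1$ at every critical point of $u$. So $f$ is an equivariant self-map of $\mathbb S$.

The fixed points of $f$ are the critical points of $u$ outside the tubes. Near them $f$ moves points along $\nabla u$, so their total fixed-point index equals their total index as zeros of $-\nabla u$.

The vector field $-\nabla u$ has total index $\chi(\mathbb S)=0$. On the $j$-th tube it points outward if $\epsilon_j=-1$ and inward otherwise. Since $\dim\mathbb S$ is odd, its index there is $-\epsilon_j\chi(M_j)$. The Lefschetz formula now gives
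$$1-\deg f=\sum_j\epsilon_j\chi(M_j)=1 .$$
Thus $\deg f=0$, and $f$ is null-homotopic by Hopf's theorem.

**Step 3: maps into the sphere.** Local trivializations and a partition of unity map any compact metric free $\Gamma$-space equivariantly to a finite join $\Gamma^{*k}$. We map $\Gamma^{*k}$ to $\mathbb S$ by induction on $k$, starting with an orbit map.

Given an equivariant $\psi:\Gamma^{*k}\to\mathbb S$, let $\Psi_t$ be an ordinary homotopy from $\Psi_0=f\circ\psi$ to a constant map $\Psi_1$. Define
$$tg\oplus(1-t)e\ \longmapsto\ g\,\Psi_t(g^{-1}e),\qquad g\in\Gamma,\ e\in\Gamma^{*k}.$$
The value is independent of $g$ at $t=0$ and independent of $e$ at $t=1$. It therefore defines an equivariant map on $\Gamma^{*(k+1)}$. ∎

Iterating this lemma gives a covering statement, similar in spirit to the $p$-toral decompositions of Jackowski et al. (1992).

**Lemma 14.** *Every compact Lie group $\Gamma$ has a finite list of subgroups $P_1,\dots,P_J$, each $p$-toral for some prime, with the following property. Every compact metric free $\Gamma$-space is a union of closed invariant sets $\mathcal E_1,\dots,\mathcal E_J$, possibly empty, that admit equivariant maps $\mathcal E_j\to\Gamma/P_j$.*

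*Proof.* We use induction on the dimension of $\Gamma$, and then on its number of components. If $\Gamma$ is $p$-toral, take $P_1=\Gamma$.

Otherwise, cover the sphere of Lemma 13 by finitely many closed tubes. Each retracts equivariantly onto an orbit $\Gamma/K_i$ with $K_i\ne\Gamma$. Let $(P_{ij})_j$ be the list for $K_i$. These choices depend only on $\Gamma$.

Given a compact metric free $\Gamma$-space, map it to the sphere and pull back the tubes. The $i$-th piece maps to $\Gamma/K_i$. It therefore has the form $\Gamma\times_{K_i}F_i$, where the fiber $F_i$ is a compact free $K_i$-space. By induction, $F_i$ is covered by closed invariant sets $F_{ij}$ that map to $K_i/P_{ij}$. The sets $\Gamma\times_{K_i}F_{ij}$ cover the original space and map to $\Gamma/P_{ij}$. ∎

*Proof of Theorem 4.* If $H$ lies in a $p$-toral subgroup $P$, then Lemma 12 and (3) give $\Delta_H(m,n)\le C_r/k$ whenever $N\ge\ell(\Sigma,P,k)$. So $H$ is unbreakable.

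Now suppose $H$ lies in no such subgroup. Take the list $P_1,\dots,P_J$ of Lemma 14 for $G$. The points $z_j=(jI,\Sigma/j)\in\mathcal Z$ lie in distinct free $G$-orbits. Let $\omega_j$ be the uniform probability measure on $P_jz_j$, and set
$$\mathcal K=\Big\{\sum_{j=1}^Jt_j\,g_j\omega_j:\ t_j\ge0,\ \sum_j t_j=1,\ g_j\in G\Big\}.$$
This set is compact and does not depend on $m$ or $n$.

No member of $\mathcal K$ is $H$-invariant. Otherwise, choose $j$ with $t_j>0$ and restrict the measure to $Gz_j$. Its support $g_jP_jz_j$ would be $H$-invariant, which forces $H\subseteq g_jP_jg_j^{-1}$. Since $\beta_H$ is continuous, $c=\min_{\mathcal K}\beta_H>0$.

Apply Lemma 14 to $\mathcal F$, and extend the resulting maps $\phi\mapsto g_j(\phi)P_j$ to invariant open sets. Let $(t_j)$ be an invariant partition of unity subordinate to these sets. The measure $g\omega_j$ depends only on the coset $gP_j$, so
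$$\mu_\phi=\sum_j t_j(\phi)\,g_j(\phi)\,\omega_j$$
is a field with values in $\mathcal K$. By (3), $\Delta_H(m,n)\ge c$. ∎

## Appendix C. Proof of Theorem 6

For large $N$, the upper bound follows from (3) and Lemma 12 with $k=\lfloor(N/C_r)^{1/r^2}\rfloor$. For bounded $N$ it follows from $d\le2$. We prove the lower bound in three steps, assuming without loss of generality that $N=m$.

**Step 1: a large space of odd functions.** Let $h\in H$ be central in $G$ with $h\neq I$. The center of a product of orthogonal groups consists of sign matrices, so $h^2=I$.

Identify $\mathcal Z$ with the invertible matrices $a$. Let $\Omega\subset\mathbb R^{r\times r}$ be the bounded open set of matrices with all singular values in $(1,2)$. The group $G$ acts on $\Omega$ by Euclidean isometries.

Let $\mathcal W_\lambda$ be the span of the Dirichlet eigenfunctions $w$ of $\Omega$ that have eigenvalue at most $\lambda^2$ and satisfy $w(ha)=-w(a)$. This space is $G$-invariant because $h$ is central. Its members satisfy $\|\nabla w\|_{L^2}\le\lambda\|w\|_{L^2}$.

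Take a small cube $Q\subset\Omega$ disjoint from $hQ$, and extend its Dirichlet eigenfunctions to odd functions on $\Omega$. The min–max principle gives $\dim\mathcal W_\lambda\ge c\lambda^{r^2}$ for large $\lambda$. Choose $\lambda=CN^{1/r^2}$ so that $\dim\mathcal W_\lambda>Nr$.

**Step 2: the field.** The vector bundle $\mathrm{St}(N)\times_G\mathcal W_\lambda$ has rank greater than the dimension of its base, so it has a nowhere-zero section. This gives an equivariant map $U\mapsto w_U$ with $\|w_U\|_{L^2}=1$. Since $w_U$ is odd,
$$\mu_\phi(da)=2\max\{w_U(a),0\}^2\,da$$
is a probability measure, and $\mu$ is a field.

**Step 3: its margin.** We have $\mu_\phi-h\mu_\phi=2F\,da$, where $F=w_U|w_U|$ is extended by zero outside $\Omega$. Here $\|F\|_{L^1}=1$, and $\|\nabla F\|_{L^1}\le2\lambda$ by the Cauchy–Schwarz inequality.

Let $\zeta$ be a standard radial mollifier of radius $1/(4\lambda)$, so that $\|F-\zeta*F\|_{L^1}\le1/2$. The function $f=\zeta*\operatorname{sign}F$ is $O(\lambda)$-Lipschitz, and
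$$\int fF\,da=\int(\operatorname{sign}F)(\zeta*F)\,da\ge\tfrac12 .$$
The part of $\mathcal Z$ lying over $\Omega$ is bounded, so $\|a-a'\|\le C\|\kappa(z)-\kappa(z')\|$ there. Hence $d(\mu_\phi,h\mu_\phi)\ge c/\lambda$ for every $\phi$, and (3) completes the proof. ∎

## Appendix D. Proof of Theorem 7

We combine Lemma 12 with the net argument of Milman (1971). By Theorem 4, $H$ lies in a $p$-toral subgroup. By Lemma 12 and Proposition 3(a), there is $\ell=\ell(\Sigma,H,\varepsilon)$ such that, for large $\tau$, the set
$$\mathcal B=\{\phi:\alpha_H(\Pi,\tau,\phi)\le\varepsilon\}$$
meets every slice of size $\ell$. Let $f(\phi)$ be the Frobenius distance from $\phi$ to $\mathcal B$.

Fix a $(1/N)$-net of $\mathrm{St}(\ell)$ with at most $(3N^2)^{r\ell}$ points. Choose a slice by drawing $E$ and $E'$ uniformly and independently. Each net point then gives a uniformly distributed frame, and at least one of these frames has $f\le2/N$. By the union bound, a uniform frame satisfies
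$$\mathbb P(f\le2/N)\ge(3N^2)^{-r\ell}.$$

The function $f$ is $1$-Lipschitz. Concentration on $SO(m)\times SO(n)$ (Meckes, 2019, Theorem 5.17) gives an absolute $c>0$ such that, for $N\ge3$,
$$\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-cNt^2}.$$
Comparing the two displays yields $\mathbb Ef\le C\sqrt{r\ell\log N/N}$. By concentration again, $f$ obeys the same bound, with a larger $C$, with probability at least $1-1/N$. Finally,
$$\|Y_\phi-Y_{\phi'}\|\le\sigma_1\big(\|U-U'\|+\|V-V'\|\big),$$
and $\sigma_1\le\|Y_\phi\|$. ∎
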